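# Selective Auto-labeling with Finite-Sample Reliability and Optimal Label Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Labeling (Huang et al., 2025) uses $n$ expert labels to select machine-generated labels with false labeling rate (FLR) at most $\alpha$. Its optimality guarantee concerns limiting power within a class of thresholding rules, which leaves open whether the expert labels are used efficiently. We show that they are not, and propose **Efficient Conformal Labeling** (ECL), which controls the FLR in finite samples under exchangeability alone. For regular distributions and a large test set, ECL falls short of the oracle power by $\kappa\sigma^2/n+o(1/n)$, with explicit $\kappa$ and $\sigma^2$. This constant is strictly smaller than that of Conformal Labeling on the same data, by a factor that can be arbitrarily large. It is also locally minimax optimal among **all** procedures that control the FLR. When the items sent to the expert may be chosen adaptively, we determine the optimal constant and attain it too.

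## 1 Introduction

Selective auto-labeling keeps the trustworthy part of a model's output and leaves the rest to human annotators. Deciding how much to keep requires expert labels, which are the expensive resource in this pipeline. A selection method should therefore be reliable and should need as few of them as possible.

Huang et al. (2025) address reliability with Conformal Labeling (CL), a form of conformal selection (Jin and Candès, 2023a). Their Theorem 3.1 gives $\mathrm{FLR}\le\alpha$ for i.i.d. data, and their Theorem 3.3 asserts optimal limiting power among $p$-value thresholding rules. A limit of this kind cannot measure label efficiency, because a method that discards 99% of its calibration set has the same limit. The cost of calibration appears in the next term of the power.

In this work, we find the best possible value of that term and construct a method that attains it. ECL estimates the number of errors within narrow score strata and accepts strata until the estimate reaches the target. The usual conformal proof does not cover such an estimate. We restore validity with a randomized *settlement* step, which occasionally hands the decision to CL at a level that balances the error budget exactly.

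Our contributions are the following.

- **Validity.** ECL controls the FLR at every sample size (Theorem 1). Its power is asymptotically at least that of the threshold oracle, for every distribution. CL does not have this property (Theorem 2).
- **Sharp optimality.** Under regularity conditions, we identify the optimal coefficient of $1/n$ in the power loss over all valid procedures. ECL attains it and CL does not. ECL also has a strictly smaller asymptotic variance of the realized error proportion (Theorem 3).
- **Optimal querying.** We prove matching upper and lower bounds when the calibration items can be chosen (Theorem 4).

## 2 Preliminaries

**Selective auto-labeling.** Each item has an uncertainty score $S$ and an indicator $L\in\{0,1\}$ that its machine label is wrong. There are $m$ test items and $M\ge n$ calibration candidates. A *procedure* sees all scores, may randomize, and queries $L$ for at most $n$ candidates, possibly adaptively. It returns a set $\mathcal R$ of test items. The *passive* case $M=n$ is the setting of Huang et al. We use their criteria:
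$$
\mathrm{FLP}=\frac{\sum_{j\in\mathcal R}L_j}{|\mathcal R|\vee1},\qquad \mathrm{FLR}=\mathbb E[\mathrm{FLP}],\qquad
\mathrm{Power}=\mathbb E\frac{\sum_{j\in\mathcal R}(1-L_j)}{1\vee\sum_{j\in\mathrm{test}}(1-L_j)} .
$$
We fix $\alpha\in(0,1)$. A *prefix* is a set consisting of the test items with the smallest scores.

**The threshold oracle.** Unless stated otherwise, items are i.i.d. from a law $P$ with $\pi_1=P(L=0)>0$. We break ties with independent uniform keys, so that the quantile $U$ of an item's score is uniform on $[0,1]$. Put
$$
\eta(u)=P(L=1\mid U=u),\quad v=\eta(1-\eta),\quad a(t)=\int_0^t\eta,\quad F(t)=\frac{a(t)}t,\quad T(t)=\frac{t-a(t)}{\pi_1},
$$
with $F(0)=0$. Selecting $\{U\le t\}$ has population error rate $F(t)$ and power $T(t)$. The best feasible threshold and its power are
$$
t^*=\max\{t\in[0,1]:a(t)\le\alpha t\},\qquad \Pi^*(P)=T(t^*).
$$
This is the benchmark in Theorem 3.3 of Huang et al., written on the quantile scale.

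**Conformal Labeling and its limitation.** Given $r$ calibration items, let $A(s)$ count the calibration errors with score at most $s$, and let $R(s)$ count the test items with score at most $s$. The rule $\mathrm{CL}_\beta$ selects the test items up to the largest observed score $s$ satisfying
$$
\frac{1+A(s)}{r+1}\le\beta\,\frac{R(s)}m, \tag{1}
$$
and selects nothing if there is no such score.

The published CL has $r=n$ and $\beta=\alpha$. For continuous scores, it is the Benjamini–Hochberg (BH) procedure applied to $(A(S_j)+\text{an independent uniform})/(n+1)$. Since BH is monotone, its output lies between the prefixes given by (1) with numerators $1+A(s)$ and $A(s)$.

Thus CL estimates $a(t^*)$ by a sample proportion. Part of the variance of this proportion comes from where the calibration scores happen to fall. These scores are observed, so that part can be removed.

## 3 Method

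### 3.1 Efficient Conformal Labeling

The parameters are integers $1\le r\le n/2$ and $1\le H\le m$, and numbers $\gamma,\delta>0$. All power results use
$$
r=\lceil n/\log n\rceil,\qquad H=\lceil n^{4/5}\rceil,\qquad \gamma=\frac{\log^2n}{\sqrt n},\qquad \delta=\frac{\log^3n}{\sqrt n}. \tag{2}
$$
The first $r$ candidates form the *pilot*, the next $r$ form the *reserve*, and the rest form the *audit set* $\mathcal A$. The reserve and the test set together form the *open set* $\mathcal O$, of size $N=m+r$. Until the last step, reserve items are treated exactly like test items.

**Algorithm 1 (ECL).**

**Step 1: Set a quota.** Let $\hat G$ be the empirical distribution function of the scores in $\mathcal A\cup\mathcal O$. Let $\hat A_{\rm pil}(s)$ be the fraction of pilot items with $L=1$ and $S\le s$. Put
$$
\tilde t=\max\{\hat G(s):\hat A_{\rm pil}(s)\le\alpha\hat G(s)+\gamma\},\qquad Q=(\tilde t+\delta)N .
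$$

**Step 2: Audit the strata.** Sort $\mathcal A\cup\mathcal O$ by score and cut it into consecutive strata $B_1,\dots,B_H$ whose sizes differ by at most one. Let $m_b=|B_b\cap\mathcal O|$ and $M_b=|B_b\cap\mathcal A|$. Query $n_b$ uniformly chosen items of $B_b\cap\mathcal A$. In the passive case, $n_b=M_b$.

Let $\hat Z_b$ be $m_b$ times the error rate of these items, with $\hat Z_b=m_b$ if $n_b=0$. Put $W_k=\sum_{b\le k}m_b$ and $\hat V_k=\sum_{b\le k}\hat Z_b$. Let $K$ be the first $k\ge0$ at which one of the following holds:

- *(safety)* $k=H$, or $W_{k+1}\ge Q$, or $\hat V_k+m_{k+1}>\alpha Q$;
- *(balance)* $W_k\ge(\tilde t-\delta)N$ and $\hat V_k\ge\alpha W_k$.

**Step 3: Settle.** With probability $W_K/Q$, return the test items in $B_1\cup\dots\cup B_K$. Otherwise query the reserve and return $\mathrm{CL}_\beta$ calibrated on it, where
$$
\beta=\frac{\alpha Q-\hat V_K}{Q-W_K}.
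$$

The safety conditions give $W_K<Q$ and $\hat V_K\le\alpha Q$, so $\beta\ge0$. The coin in Step 3 replaces the random denominator of the FLP by $Q$, which is fixed before the audit. The level $\beta$ spends exactly the budget that remains.

### 3.2 Theoretical Analysis

We begin with validity, which is proved in Appendix A.1.

**Theorem 1 (Finite-sample FLR control).** *Suppose the $M+m$ pairs $(S_i,L_i)$ are exchangeable. Let the numbers $n_b\le M_b$ be any functions of the pilot data, the unordered scores of $\mathcal A\cup\mathcal O$, and $(m_1,\dots,m_H)$. For any parameters, ECL has $\mathrm{FLR}\le\alpha$.*

The next result needs no condition on the distribution. It is proved in Appendix A.2.

**Theorem 2 (Oracle power for every distribution).** *There are constants $C_\alpha$ and $n_\alpha$ such that, for every $P$ and all $m\ge n\ge n_\alpha$,*
$$
\mathrm{Power}(\mathrm{ECL})\ge\Pi^*(P)-\frac{C_\alpha\log^3n}{\pi_1\sqrt n}.
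$$
*In contrast, let $S$ be continuous and independent of $L$, with $P(L=1)=\alpha$. Then $\Pi^*(P)=1$, but $\limsup\mathrm{Power}(\mathrm{CL})<1$ as $n\to\infty$ and $m/n\to\infty$.*

*Remark.* This example shows that the limiting power formula in Theorem 3.3 of Huang et al. needs an additional crossing condition.

To find the exact power loss, define the Lagrangian
$$
\ell(t)=T(t)-\lambda\,(F(t)-\alpha),\qquad \lambda=T'(t^*)/F'(t^*).
$$

**Definition.** The law $P$ is *regular* if:

1. $S$ has a continuous law, and $\eta$ is nondecreasing and continuously differentiable on $[0,1]$;
2. $0<t^*<1$ and $\alpha<\eta(t^*)<1$;
3. $t^*$ is the unique maximizer of $\ell$ on $[0,1]$, and $\ell''(t^*)<0$.

Condition 3 is the nondegenerate form of the requirement that $\Pi^*$ be the right benchmark. If $\ell(t)>\ell(t^*)$ for some $t$, then randomizing between $t$ and a threshold near $t^*$ beats $\Pi^*$ in the limit (compare Nie and Wu, 2023).

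Write $d=\eta(t^*)-\alpha$. Then $F'(t^*)=d/t^*$ and $\lambda>0$, and differentiation gives
$$
\kappa:=-\frac{\ell''(t^*)}{2d^2}=\frac1{2\pi_1d^2}\left[\frac{(1-\alpha)\eta'(t^*)}{d}-\frac{2(1-\eta(t^*))}{t^*}\right]>0. \tag{3}
$$
Define three variances:
$$
\sigma^2_{\rm CL}=\alpha t^*(1-\alpha t^*),\qquad \sigma^2_{\rm pas}=\int_0^{t^*}v,\qquad \sigma^2_{\rm act}=\Big(\int_0^{t^*}\sqrt v\Big)^2 .
$$
Since $a(t^*)=\alpha t^*$, two applications of the Cauchy–Schwarz inequality give
$$
\sigma^2_{\rm act}\le t^*\sigma^2_{\rm pas}<\sigma^2_{\rm pas}\le\alpha t^*(1-\alpha)<\sigma^2_{\rm CL}. \tag{4}
$$

A procedure could be tuned to one particular $P$, so optimality is stated over shrinking neighborhoods. Let $\mathcal G$ be the set of $C^1$ functions with compact support in $\{u\in(0,t^*):\eta(u)>0\}$. For $g\in\mathcal G$ and small $\theta$, let $P_\theta$ have the same score law as $P$ and error curve $\eta+\theta g$. Our main result is proved in Appendix A.3.

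**Theorem 3 (Second-order optimality).** *Let $P$ be regular and $M=n$. Let $n\to\infty$ with $m/n\to\infty$, and put $\sigma^2=\sigma^2_{\rm pas}$.*

*(i) Under $P$, and more generally under any sequence $P_{\theta_n}$ with $\theta_n\to0$, ECL satisfies*
$$
\alpha-O(n^{-3/2}\log^4n)\le\mathrm{FLR}\le\alpha,\qquad
\mathrm{Power}=\Pi^*(P_{\theta_n})-\frac{\kappa\sigma^2}n+o\Big(\frac1n\Big).
$$
*Moreover, $\sqrt n(\mathrm{FLP}-\alpha)\Rightarrow\mathcal N(0,\sigma^2/t^{*2})$, and the second moments converge.*

*(ii) Every sequence of procedures with $\mathrm{FLR}\le\alpha$ for all i.i.d. laws satisfies*
$$
\sup_{g\in\mathcal G}\ \liminf_{n\to\infty}\ \sup_{|\theta|\le n^{-1/2}}\ n\big(\Pi^*(P_\theta)-\mathrm{Power}_\theta\big)\ \ge\ \kappa\sigma^2 .
$$
*Every sequence of procedures that return prefixes satisfies*
$$
\sup_{g\in\mathcal G}\ \liminf_{n\to\infty}\ \sup_{|\theta|\le n^{-1/2}}\ n\,\mathbb E_\theta(\mathrm{FLP}-\alpha)^2\ \ge\ \sigma^2/t^{*2}.
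$$

*(iii) Under $P$, CL satisfies $\sqrt n(\mathrm{FLP}-\alpha)\Rightarrow\mathcal N(0,\sigma^2_{\rm CL}/t^{*2})$ and*
$$
\liminf_{n\to\infty} n\big(\Pi^*(P)-\mathrm{Power}\big)\ge\kappa\sigma^2_{\rm CL}>\kappa\sigma^2 .
$$

*Remark.* By (i), ECL attains both bounds in (ii). By (iii), for every regular $P$ and all large $n$, it is strictly more powerful than CL on the same data. To match either its power loss or its FLP variance, CL asymptotically needs at least $\sigma_{\rm CL}^2/\sigma^2$ times as many expert labels.

### 3.3 Choice of calibration items

Suppose now that there are more candidates than the expert can label. Let $\hat\eta_b$ be the error rate of the pilot items whose scores lie between the largest scores of $B_{b-1}$ and $B_b$. The first and last ranges are extended to infinity, and $\hat\eta_b=1/2$ if the range contains no pilot item. We use a plug-in Neyman allocation, with $0/0=0$:
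$$
s_b=\Big(\sqrt{\hat\eta_b(1-\hat\eta_b)}+\frac1{\log n}\Big)\mathbf 1\{W_b<Q\},\qquad
n_b=\min\Big\{M_b,\Big\lfloor\frac{(n-2r)s_b}{\sum_{b'}s_{b'}}\Big\rfloor\Big\}. \tag{5}
$$
At most $n$ labels are queried in total. The next theorem is proved together with Theorem 3.

**Theorem 4 (Optimal querying).** *ECL with allocation (5) has the guarantees of Theorems 1 and 2. Let $P$ be regular, and let $n$, $m/n$ and $M/n$ tend to infinity. Then Theorem 3(i) holds with $\sigma^2=\sigma^2_{\rm act}$. Theorem 3(ii) holds with the same constant, including for fully adaptive query strategies.*

## 4 Examples

**Polynomial error curves.** Let $\eta(u)=u^k$ with $k\ge1$ and $\alpha<1/(k+1)$. Then $F(t)=t^k/(k+1)$ is convex, $T''<0$ on $(0,1]$, and $\eta(t^*)=(k+1)\alpha$. Hence $P$ is regular. The table evaluates the asymptotic label savings from the formulas above.

| $k$ | Model accuracy | $\alpha$ | $\sigma^2_{\rm CL}/\sigma^2_{\rm pas}$ | $\sigma^2_{\rm CL}/\sigma^2_{\rm act}$ |
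|---|---|---|---|---|
| 1 | 50% | 0.05 | 1.07 | 11.9 |
| 3 | 75% | 0.05 | 1.10 | 2.9 |
| 3 | 75% | 0.10 | 1.20 | 2.4 |
| 7 | 87.5% | 0.10 | 1.58 | 3.6 |

**The passive gain is unbounded at every $\alpha$.** Put $u_0=(1-\alpha)/2$ and take $\epsilon>0$ small. Let $\eta=0$ on $[0,u_0-\epsilon]$ and $\eta(u)=1-\epsilon u^{-3}$ on $[u_0,1]$, with a monotone $C^1$ interpolation. As $\epsilon\to0$, we have $t^*\to1/2$ and $\sigma^2_{\rm pas}=O(\epsilon)$, while $\sigma^2_{\rm CL}$ stays bounded away from zero.

It remains to check Condition 3. On $[u_0,1]$,
$$
\frac{T'(t)}{F'(t)}=\frac{\epsilon}{\pi_1t\,(t\eta(t)-a(t))},
$$
and $t\eta(t)-a(t)$ is increasing and bounded away from zero. Therefore $t^*$ uniquely maximizes $\ell$ on $[u_0,1]$, and $\ell''(t^*)<0$. Both $\lambda$ and $\ell(t^*)-\ell(u_0)$ are of exact order $\epsilon$. For $t\le u_0$,
$$
\ell(t)\le\ell(u_0)+\lambda F(u_0)=\ell(u_0)+O(\epsilon^2)<\ell(t^*).
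$$

## 5 Related work

**Conformal selection.** Error control for BH with conformal $p$-values was developed by Mary and Roquain (2022), Bates et al. (2023) and Jin and Candès (2023a). Remark 9 of the last paper gives the identity that makes CL an instance of clipped conformal selection; see also Choi (2026). First-order power optimality is studied by Qin et al. (2025), Huang et al. (2025) and Bai and Jin (2026). For informative prediction sets, Solomon et al. (2026) obtain, under regularity assumptions, a power remainder of order $\sqrt{\log(n\wedge m)/(n\wedge m)}$ plus a score-estimation term. Theorems 3 and 4 instead give the $1/n$ term, its optimal constant and a matching lower bound. Gazin (2024) proves central limit theorems for conformal BH, and the normal limit in Theorem 3(iii) is of that type.

**Label-efficient estimation.** The variances $\sigma^2_{\rm pas}$ and $\sigma^2_{\rm act}$ are the classical ones for proportional and optimal stratification (Neyman, 1934). The same principle underlies stratified prediction-powered inference (Fisch et al., 2024) and active inference (Zrnic and Candès, 2024; Ma and Candès, 2026). Our contribution is to show that these variances determine the optimal selection power, and that they can be reached with finite-sample FLR control.

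**Randomized selection.** The coin in Step 3 is related to the random pruning of Fithian and Lei (2022) and Jin and Candès (2023b). Returning nothing when the coin fails would cost power of order $\delta$. The hidden reserve and the level $\beta$ reduce this cost to $o(1/n)$.

## 6 Conclusion

For regular distributions, calibrating a selective labeler with $n$ expert labels costs $\kappa\sigma^2/n$ in power, in the local minimax sense. ECL attains this cost with either passive or chosen labels, and it controls the FLR whether or not regularity holds.

**Limitations.** The sharp constants require regularity and $m/n\to\infty$. The parameters (2) were chosen for the proofs, and we make no empirical claim for small $n$, although validity holds for any tuning. In the active setting, unqueried candidates do not count as test items.

## Appendix A. Proofs

ECL uses only the order of the scores, so in the i.i.d. arguments we take $S=U$. For a sample $\mathcal D$, let $\hat G_{\mathcal D}(u)$ be the fraction of its items with $U\le u$. Let $\hat A_{\mathcal D}(u)$ be the fraction with $U\le u$ and $L=1$. We use three standard inequalities.

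- **DKW** (Massart, 1990). For an i.i.d. sample of size $k$, each of $\sup_u|\hat G(u)-u|$ and $\sup_u|\hat A(u)-a(u)|$ exceeds $x$ with probability at most $2e^{-2kx^2}$. For the second, apply the inequality to $U+2(1-L)$.
- **Hoeffding** (1963, Theorems 2 and 4). A sum of $[0,1]$-valued variables with weights $\omega_i$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum\omega_i^2)$. This holds for independent variables. It also holds for independent samples drawn without replacement, with a constant weight within each sample.
- **Van Trees** (Gill and Levit, 1995). Consider a smooth model with Fisher information $I(\theta)$, and a $C^1$ prior density $q$ on an interval that vanishes at the endpoints. Any estimator $\hat\psi$ of a $C^1$ function $\psi(\theta)$ satisfies
$$
\int\mathbb E_\theta(\hat\psi-\psi(\theta))^2q(\theta)\,d\theta\ \ge\ \frac{(\int\psi'q)^2}{\int Iq+\int q'^2/q}.
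$$

### A.1 Proof of Theorem 1

The upper bound in the next lemma is the known guarantee of conformal selection, with its usual leave-one-out proof. The lower bound is needed in Appendix A.3.

**Lemma 1.** *Fix $N=m+r$ ordered items with fixed error indicators, and fix $\beta\ge0$. Calibrate $\mathrm{CL}_\beta$ on a uniformly random $r$-subset and test on the rest. Let $A_N$ be the total number of calibration errors. Then*
$$
\mathbb E\left[\Big(\beta-\frac{m}{(r+1)(|\mathcal R|\vee1)}\Big)_+\mathbf 1\{A_N>\beta(r+1)\}\right]\le\mathbb E[\mathrm{FLP}]\le\beta .
$$

*Proof.* Identify the items with positions $1,\dots,N$, and write $A_k,R_k$ for the counts in (1) up to position $k$. Pick a test item $J$ uniformly and condition on the other $m-1$ test items. Then $J$ is uniform on the remaining $r+1$ items.

Let $\bar A_k$ count the errors among those $r+1$ items up to position $k$. Let $\bar R_k$ be one plus the number of other test items up to position $k$. Define
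$$
\bar k=\max\{0\le k\le N:\bar A_k/(r+1)\le\beta\bar R_k/m\},
$$
which is fixed by the conditioning. If $L_J=1$, then $(\bar A_k,\bar R_k)=(1+A_k,R_k)$ for all $k\ge J$. In that case $J$ is selected exactly when $J\le\bar k$, and then $|\mathcal R|=\bar R_{\bar k}$. Hence
$$
\mathbb E[\mathrm{FLP}]=m\,\mathbb E\frac{L_J\mathbf 1\{J\in\mathcal R\}}{|\mathcal R|\vee1}=\mathbb E\frac{m\bar A_{\bar k}}{(r+1)\bar R_{\bar k}}\le\beta .
$$

For the lower bound, note that $A_k\le\bar A_k\le1+A_k$ and $\bar R_k\ge R_k$ always hold. Thus $\bar R_{\bar k}\ge|\mathcal R|\vee1$. If $A_N>\beta(r+1)$, then $\bar k<N$, and maximality gives $(\bar A_{\bar k}+1)/(r+1)>\beta\bar R_{\bar k}/m$. Substitute these bounds in the last display. ∎

*Proof of Theorem 1.* Let $\mathcal F$ be generated by the pilot data, the unordered data of $\mathcal A\cup\mathcal O$ including error indicators, and $(m_1,\dots,m_H)$. The strata, $\tilde t$, $Q$ and all $n_b$ are $\mathcal F$-measurable. Given $\mathcal F$, exchangeability makes the sets $B_b\cap\mathcal O$ independent uniform $m_b$-subsets of the strata. The queried items in $B_b$ are then a uniform $n_b$-subset of $B_b$.

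Let $Z_b$ be the number of errors in $B_b\cap\mathcal O$, and put $V_k=\sum_{b\le k}Z_b$. Given $\mathcal F$, the pairs $(Z_b,\hat Z_b)$ are independent across $b$. Also $\mathbb E[Z_b-\hat Z_b\mid\mathcal F]\le0$, with equality if $n_b\ge1$. The event $\{K\ge b\}$ is determined by $\mathcal F$ and $\hat Z_1,\dots,\hat Z_{b-1}$. Therefore
$$
\mathbb E[V_K-\hat V_K\mid\mathcal F]=\sum_b\mathbb P(K\ge b\mid\mathcal F)\,\mathbb E[Z_b-\hat Z_b\mid\mathcal F]\le0. \tag{6}
$$
Equality holds if $n_b\ge1$ for every $b$ with $W_b<Q$.

Let $\mathcal H$ be generated by $\mathcal F$, the unordered set $\mathcal O$ and the audit samples. Steps 1 and 2 do not distinguish reserve items from test items. So, given $\mathcal H$, the reserve is a uniform $r$-subset of $\mathcal O$, while $K$, $V_K$ and $\beta$ are fixed.

Conditionally on its size, the first output in Step 3 is a uniform subset of the $W_K$ accepted open items. Its expected FLP is therefore at most $V_K/(W_K\vee1)$. Equality holds when $W_K>r$, since the output then cannot be empty. Applying Lemma 1 to the second output gives
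$$
\mathbb E[\mathrm{FLP}\mid\mathcal H]\le\frac{V_K}Q+\Big(1-\frac{W_K}Q\Big)\beta=\alpha+\frac{V_K-\hat V_K}Q .
$$
Since $Q$ is $\mathcal F$-measurable, (6) completes the proof. ∎

### A.2 Proof of Theorem 2

Call an event *overwhelming* if its probability is $1-o(n^{-2})$. Put $w_k=W_k/N$. Let $c_b$ be the largest score in $B_b$ for $1\le b<H$, and set $c_0=0$ and $c_H=1$. Note that $1/H\ll\gamma\ll\delta$. Throughout, $n$ is large and $C$ may change from line to line.

**Lemma 2.** *Let $m\ge n$, and use either the passive allocation or (5). Uniformly in $P$, $m$ and $M$, the following events are overwhelming.*

*(a) For the pilot, the reserve, the test set, $\mathcal O$ and $\mathcal A\cup\mathcal O$, both DKW deviations are at most $\log n/\sqrt r=o(\gamma)$.*

*(b) Uniformly in $b$, the quantities $H(c_b-c_{b-1})$, $Hm_b/N$ and $HM_b/(M-2r)$ are $1+o(1)$.*

*(c) Every $k\ge1$ with $W_k<Q$ satisfies $n_k\ge1$,*
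$$
\omega_k:=\frac{m_k}{Nn_k}\le\frac{C\log n}n,\qquad\text{and}\qquad|\hat V_k/N-a(w_k)|\le C\gamma .
$$

*Proof.* Part (a) is DKW.

In (b), the counts are hypergeometric with means at least $n^{1/5}/2$, and each length is a sum of at least $n^{1/5}/2$ uniform spacings. By Chernoff bounds, a relative deviation of $n^{-1/20}$ has probability at most $Ce^{-n^{1/10}/C}$. Take a union bound over $b$.

For (c), we have $s_b\le1$ for all $b$, and $s_k\ge1/\log n$ when $W_k<Q$. With the count bounds in (b), this gives $n_k\ge n/(2H\log n)$ under either allocation, and hence the bound on $\omega_k$. These count bounds are $\mathcal F$-measurable.

Given $\mathcal F$, the variables $\hat V_k/N$ and $V_k/N$ have the same mean. Each is a weighted sum of independent samples drawn without replacement, with squared weights summing to at most $C\log n/n$. Hoeffding's inequality and a union bound make $\max_k|\hat V_k-V_k|/N\le2\gamma$ overwhelming. Finally, $V_k/N=\hat A_{\mathcal O}(c_k)$ and $w_k=\hat G_{\mathcal O}(c_k)$. Apply (a) and the fact that $a$ is 1-Lipschitz. ∎

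*Proof of Theorem 2.* Work on the events of Lemma 2. By (a), the point $t^*$ is feasible in Step 1, and
$$
\tilde t\ge t^*-\gamma,\qquad a(\tilde t)\le\alpha\tilde t+2\gamma .
$$
Suppose $w_k<\tilde t-\delta$. Then $k<H$ and $W_{k+1}<Q$, and
$$
\hat V_k+m_{k+1}\le N(a(\tilde t)+C\gamma)\le\alpha Q .
$$
No stopping condition holds at such a $k$, so $w_K\ge\tilde t-\delta$.

Let $\mathcal R^\circ$ be the set of test items with $U\le t^*$. By (a), the first output of Step 3 misses at most $2\delta m$ of them, and $|\mathcal R^\circ|\le(\tilde t+\delta)m$. The second output is used with probability at most $2\delta/(\tilde t+\delta)$. Averaged over the coin, ECL thus selects at most $4\delta m$ fewer correct labels than $\mathcal R^\circ$.

The number $Y$ of correct test labels is $\mathrm{Bin}(m,\pi_1)$, so $\mathbb E[m/(Y\vee1)]\le2m\,\mathbb E[1/(Y+1)]\le2/\pi_1$. The power of $\mathcal R^\circ$ is $\Pi^*(1-(1-\pi_1)^m)\ge\Pi^*-1/(m\pi_1)$. Hence, for either allocation,
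$$
\mathrm{Power}(\mathrm{ECL})\ge\Pi^*-\frac{8\delta}{\pi_1}-\frac1{m\pi_1}-o(n^{-2}).
$$

We turn to CL. For $i\in\{0,1\}$, define
$$
f_i(u)=\frac{i+n\hat A_{\rm cal}(u)}{n+1}-\alpha\hat G_{\rm test}(u).
$$
When $m/n\to\infty$, uniformly in $u$,
$$
f_i(u)=a(u)-\alpha u+(\hat A_{\rm cal}-a)(u)+o_{\mathbb P}(n^{-1/2}). \tag{7}
$$
In the example, $a(u)=\alpha u$. By Donsker's theorem, $\sqrt nf_0$ converges weakly to $u\mapsto\mathbb B(\alpha u)$, where $\mathbb B$ is a Brownian bridge. Since $\alpha<1$, this limit is strictly positive on $[1/2,1]$ with some probability $p_0>0$. When $f_0>0$ on that interval, CL selects only items with $U\le1/2$. Therefore $\limsup\mathrm{Power}(\mathrm{CL})\le1-p_0/2$. ∎

### A.3 Proofs of Theorems 3 and 4

**Proof sketch.** Lemma 3 converts power loss into the squared error of the selected fraction. Lemma 4 computes this error for ECL and shows that ECL leaves only $o(1/n)$ of its error budget unused. The van Trees inequality bounds the same squared error from below for every procedure.

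Fix $g\in\mathcal G$, and let a subscript $\theta$ mark quantities under $P_\theta$. In particular, $t_\theta$ is its oracle threshold. By (3), $\eta'(t^*)>0$. Choose $\varepsilon>0$ so that:

- $[t^*-3\varepsilon,t^*+2\varepsilon]\subset(0,1)$;
- $\eta'>0$ and $\eta-\alpha\ge d/2$ on this interval;
- $g=0$ on $[t^*-3\varepsilon,1]$.

Put $J=[t^*-2\varepsilon,t^*+2\varepsilon]$ and $D(t)=a_\theta(t)-\alpha t$. For small $\theta$,
$$
\eta_\theta(u)\le\eta_\theta(u')\quad\text{whenever }u\le u'\text{ and }u'\ge t^*-2\varepsilon . \tag{8}
$$
As $\theta\to0$, we have $t_\theta\to t^*$, and $(F_\theta,\ell_\theta)\to(F,\ell)$ both uniformly on $[0,1]$ and in $C^2(J)$. Also $\ell_\theta(t_\theta)=\Pi^*(P_\theta)$ and $\ell_\theta'(t_\theta)=0$.

Since $D(t_\theta)=0$ and $D'\ge d/2$ on $[t^*-2\varepsilon,1]$, every function $f$ and all small $x$ satisfy
$$
\sup|f-D|\le x\quad\Longrightarrow\quad\big|\sup\{u:f(u)\le0\}-t_\theta\big|\le2x/d . \tag{9}
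$$

For any procedure, put $\tau=|\mathcal R|/m$ and
$$
\Gamma_\theta=\Pi^*(P_\theta)-\mathrm{Power}_\theta+\lambda_\theta(\mathrm{FLR}_\theta-\alpha).
$$
If the procedure is valid, its power loss is at least $\Gamma_\theta$.

**Lemma 3.** *For every small $\rho>0$ there are $\zeta,C>0$ such that (a) and (b) hold for all small $\theta$ and large $m$.*

*(a) Every procedure has $\Gamma_\theta\ge(\kappa d^2-\rho)\,\mathbb E[(\tau-t_\theta)^2\wedge\zeta^2]-C/m$.*

*(b) Every prefix procedure has $\mathbb E(\mathrm{FLP}-\alpha)^2\ge(d^2/t^{*2}-\rho)\,\mathbb E[(\tau-t_\theta)^2\wedge\zeta^2]-C/m$.*

*(c) Let $\theta\to0$ and $m/n\to\infty$. Suppose a prefix procedure has $n\mathbb E(\tau-t_\theta)^2\to s^2<\infty$, and $|\tau-t_\theta|\le\epsilon_n$ overwhelmingly for some $\epsilon_n\to0$. Then $n\Gamma_\theta\to\kappa d^2s^2$.*

*Proof.* Let $U_{(1)}<\dots<U_{(m)}$ be the test scores, and put
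$$
\Delta=\sup_u|\hat G_{\rm test}(u)-u|=\sup_{0<u\le1}|U_{(\lceil mu\rceil)}-u| .
$$
By DKW, $\mathbb E\Delta^2\le1/m$. We may assume that $\Delta$ is below any fixed small constant, because the complement has exponentially small probability and the quantities we average are bounded.

*Step 1: Average over the test labels.* Write $\eta_j=\eta_\theta(U_j)$ and $\mu=\sum_{j\in\rm test}(1-\eta_j)$, so that $\mu\ge m\pi_1/2$. Define
$$
\Lambda(\mathcal R)=\frac{\sum_{j\in\mathcal R}(1-\eta_j)}\mu-\lambda_\theta\Big(\frac{\sum_{j\in\mathcal R}\eta_j}{|\mathcal R|\vee1}-\alpha\Big).
$$
Given everything the procedure observes, the test indicators are independent $\mathrm{Bernoulli}(\eta_j)$. Let $Y_{-j}$ count the correct test labels other than $j$. Conditionally,
$$
\frac1{\mu+1}\le\mathbb E\frac1{1+Y_{-j}}=\int_0^1\mathbb E\,x^{Y_{-j}}\,dx\le\int_0^1e^{-(\mu-1)(1-x)}dx\le\frac1{\mu-1},
$$
where the first inequality is Jensen's. It follows that, uniformly over procedures,
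$$
\Gamma_\theta=\Pi^*(P_\theta)-\mathbb E\Lambda(\mathcal R)+O(1/m). \tag{10}
$$

*Step 2: Compare with the population curves.* Put $\hat a(t)=\int_0^t\eta_\theta(U_{(\lceil mu\rceil)})\,du$ and $\hat F(t)=\hat a(t)/t$, with $\hat F(0)=0$. For the prefix of size $mt$, the value of $\Lambda$ is
$$
\hat\ell(t):=\frac{t-\hat a(t)}{1-\hat a(1)}-\lambda_\theta(\hat F(t)-\alpha).
$$
Since $\eta_\theta$ is Lipschitz, $|\hat a'-\eta_\theta|\le C\Delta$ almost everywhere. Consequently $\hat F-F_\theta$ and $\hat\ell-\ell_\theta$ are $O(\Delta)$ on $[0,1]$, and $\hat\ell-\ell_\theta$ is $C\Delta$-Lipschitz on $J$. Thus, for $t\in J$,
$$
\hat\ell(t_\theta)-\hat\ell(t)=\ell_\theta(t_\theta)-\ell_\theta(t)+O(\Delta|t-t_\theta|). \tag{11}
$$

The rule $\{j:U_j\le t_\theta\}$ has power and FLR exponentially close to $\Pi^*(P_\theta)$ and $\alpha$. Its selected fraction is within $\Delta$ of $t_\theta$, so by (11) its $\Lambda$ equals $\hat\ell(t_\theta)+O(\Delta^2)$. Applying (10) to this rule gives $\mathbb E\hat\ell(t_\theta)=\Pi^*(P_\theta)+O(1/m)$. Hence, for every procedure,
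$$
\Gamma_\theta=\mathbb E[\hat\ell(t_\theta)-\Lambda(\mathcal R)]+O(1/m). \tag{12}
$$

*Step 3: Proof of (a).* Choose $\varepsilon_1\le\varepsilon$ so that $-\ell_\theta''/2\ge\kappa d^2-\rho/2$ within distance $\varepsilon_1$ of $t_\theta$, for all small $\theta$.

Suppose $|\tau-t_\theta|\le\varepsilon_1$. By (8), the prefix minimizes $\sum_{j\in\mathcal R}\eta_j$ among sets of its size, so $\Lambda(\mathcal R)\le\hat\ell(\tau)$. Taylor's formula and (11) give
$$
\hat\ell(t_\theta)-\Lambda(\mathcal R)\ge(\kappa d^2-\rho/2)(\tau-t_\theta)^2-C\Delta|\tau-t_\theta|\ge(\kappa d^2-\rho)(\tau-t_\theta)^2-C\Delta^2 .
$$

Suppose instead $|\tau-t_\theta|>\varepsilon_1$. Monotonicity of $\eta$ gives
$$
\Lambda(\mathcal R)\le\hat\ell(\tau)+C|\theta|\le\ell(\tau)+C(|\theta|+\Delta).
$$
The function $\ell$ is upper semicontinuous on $[0,1]$ and has the unique maximizer $t^*$. So $\hat\ell(t_\theta)-\Lambda(\mathcal R)$ is at least a positive constant. Choose $\zeta$ so that this constant exceeds $\kappa d^2\zeta^2$, and apply (12).

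*Step 4: Proofs of (b) and (c).* For a prefix procedure, Jensen's inequality gives $\mathbb E(\mathrm{FLP}-\alpha)^2\ge\mathbb E(\hat F(\tau)-\alpha)^2$. The function $F$ is nondecreasing with $F'(t^*)=d/t^*$. Hence, for any $\rho'>0$, there is $\zeta>0$ such that, for small $\theta$ and all $t$,
$$
|F_\theta(t)-\alpha|\ge(d/t^*-\rho')(|t-t_\theta|\wedge\zeta).
$$
Together with $|\hat F-F_\theta|\le C\Delta$, this proves (b).

In (c), $\Lambda(\mathcal R)=\hat\ell(\tau)$. By (11), (12) and Taylor's formula,
$$
\Gamma_\theta=(\kappa d^2+o(1))\,\mathbb E(\tau-t_\theta)^2+O(\mathbb E[\Delta|\tau-t_\theta|])+o(1/n).
$$
By Cauchy–Schwarz, the middle term is $O((mn)^{-1/2})=o(1/n)$. ∎

**Lemma 4.** *Assume the setting of Theorem 3 or 4, with the corresponding $\sigma^2$, and let $\theta=\theta_n\to0$. Then ECL satisfies*
$$
\sqrt n(\tau-t_\theta)\Rightarrow\mathcal N(0,\sigma^2/d^2),\qquad n\mathbb E(\tau-t_\theta)^2\to\sigma^2/d^2,\qquad \mathrm{FLR}\ge\alpha-C\delta/r,
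$$
*and $|\tau-t_\theta|\le Cn^{-3/10}$ overwhelmingly.*

*Proof.* We work on overwhelming events, starting with those of Lemma 2. Their complements change expectations of bounded variables by $o(n^{-2})$.

*Step 1: Locate the stopping point.* Applying (9) to $\hat A_{\rm pil}-\alpha\hat G-\gamma$ gives $|\tilde t-t_\theta|\le C\gamma$. Suppose $w_k\le t_\theta+\alpha\delta/2$. Then $k<H$ and $W_{k+1}<Q$, and Lemma 2(c) gives
$$
(\hat V_k+m_{k+1})/N\le\alpha t_\theta+\alpha\delta/2+C\gamma\le\alpha Q/N .
$$
So no safety condition holds in this range.

In the same range, $(\hat V_k-\alpha W_k)/N=D(w_k)+O(\gamma)$. For a large constant $C_1$, the balance condition therefore fails when $w_k\le t_\theta-C_1\gamma$ and holds when $w_k\ge t_\theta+C_1\gamma$. The increments of $w_k$ are at most $2/H$. Hence the audit stops by balance, with $|w_K-t_\theta|\le C\gamma$.

It follows that $w_{K-1}\ge\tilde t-\delta$, so $\hat V_{K-1}<\alpha W_{K-1}$. Therefore
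$$
0\le\hat V_K-\alpha W_K\le m_K\le2N/H. \tag{13}
$$

*Step 2: Linearize.* Let $\mathcal S$ be generated by all scores, the pilot labels and the identities of the audited items. Given $\mathcal S$, the audited indicators are independent $\mathrm{Bernoulli}(\eta_\theta(U_i))$. The conditional calculations below use only bounds on the scores, the pilot and the weights, all of which are $\mathcal S$-measurable. For $W_k<Q$, put
$$
\xi_k=\sum_{b\le k}\omega_b\sum_{i\text{ audited in }B_b}\big(L_i-\eta_\theta(U_i)\big),\qquad \Delta_{\mathcal O}=\sup_u|\hat G_{\mathcal O}(u)-u| .
$$
The function $\eta_\theta$ is Lipschitz and each stratum has width at most $2/H$. Thus
$$
\frac{\hat V_k}N-\xi_k=\frac1N\sum_{j\in\mathcal O:\,U_j\le c_k}\eta_\theta(U_j)+O(1/H)=a_\theta(w_k)+O(1/H+\Delta_{\mathcal O}).
$$
With (13), this gives $D(w_K)=-\xi_K+O(1/H+\Delta_{\mathcal O})$.

Let $k_n=\max\{k:w_k\le t_\theta\}$, which is $\mathcal S$-measurable. If $|w_k-t_\theta|\le C\gamma$, the squared weights in $\xi_k-\xi_{k_n}$ sum to at most $C\gamma\log n/n$. By Hoeffding's inequality and a union bound over $k$, overwhelmingly
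$$
|\xi_K-\xi_{k_n}|\le\log n\,\sqrt{\gamma\log n/n}=o(n^{-1/2}).
$$
Let $\tau'=\hat G_{\rm test}(c_K)$ be the fraction selected by the first output. Then $|\tau'-w_K|\le\Delta+\Delta_{\mathcal O}$, and the mean value theorem yields
$$
\tau'-t_\theta=-(1+o(1))\,\xi_{k_n}/d+O(\Delta+\Delta_{\mathcal O})+o(n^{-1/2}). \tag{14}
$$
The error terms are uniform on the overwhelming event, and $\mathbb E(\Delta+\Delta_{\mathcal O})^2=O(1/m)=o(1/n)$.

*Step 3: Compute the variance.* Let $v_b$ be the average of $v_\theta(U_i)$ over the audited items of $B_b$. Then $v_b=v_\theta(c_b)+O(1/H)$, and
$$
n\operatorname{Var}(\xi_{k_n}\mid\mathcal S)=(1+o(1))\frac n{H^2}\sum_{b\le k_n}\frac{v_b}{n_b}. \tag{15}
$$
In the passive case, $n_b=(1+o(1))n/H$. So (15) is asymptotically a Riemann sum, with limit $\sigma^2_{\rm pas}$.

Now consider allocation (5). The pilot is independent of the strata. Overwhelmingly, each stratum's score range contains at least $r/(2H)$ pilot items, and Hoeffding's inequality gives $\max_b|\hat\eta_b-\eta_\theta(c_b)|\le Cn^{-1/20}$. For $W_b<Q$, it follows that
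$$
s_b=\sqrt{v_b}+\frac{1+o(1)}{\log n},\qquad \frac{v_b}{s_b}=\sqrt{v_b}+O\Big(\frac1{\log n}\Big).
$$
Since $Q/N\to t^*$, we get $H^{-1}\sum_bs_b\to\int_0^{t^*}\sqrt v>0$. Because $M/n\to\infty$, the cap $M_b$ in (5) is inactive, so $n_b=(1+o(1))\,ns_b/\sum_{b'}s_{b'}$. Hence (15) equals
$$
(1+o(1))\Big(\frac1H\sum_bs_b\Big)\Big(\frac1H\sum_{b\le k_n}\frac{v_b}{s_b}\Big)\longrightarrow\sigma^2_{\rm act}.
$$

In both cases the convergence is uniform on an overwhelming $\mathcal S$-measurable event, and $\sqrt n\max_b\omega_b\to0$. Lindeberg's theorem and (14) give $\sqrt n(\tau'-t_\theta)\Rightarrow\mathcal N(0,\sigma^2/d^2)$, with convergence of second moments.

*Step 4: Bound the effect of settlement.* By Step 1, the second output is used with probability $p=1-W_K/Q\le C\delta$, and $Q-W_K\ge\delta N/2$. By (13),
$$
0\le\alpha-\beta=\frac{\hat V_K-\alpha W_K}{Q-W_K}\le\frac4{H\delta}\le n^{-3/10}.
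$$
The difference between the two sides of (1), computed on the reserve, is therefore uniformly within $Cn^{-3/10}$ of $D$. By (9), the fraction $\tau''$ selected by the second output satisfies $|\tau''-t_\theta|\le Cn^{-3/10}$.

Its contribution to $\mathbb E(\tau-t_\theta)^2$ is $O(\delta n^{-3/5})=o(1/n)$. The first output has weight $1-p$, which tends to one uniformly. This proves all claims about $\tau$.

*Step 5: Bound the unused error budget.* On the overwhelming event, $W_K>r$ and $\tau''\ge t^*/2$. Since $D(1)$ is positive and bounded away from zero, the reserve also contains more than $\beta(r+1)$ errors.

Repeat the last part of the proof of Theorem 1, now using the lower bound of Lemma 1. The identity $p\beta=\alpha-\hat V_K/Q\in[0,\alpha]$ always holds, so
$$
\mathrm{FLR}\ge\alpha+\mathbb E\frac{V_K-\hat V_K}Q-\frac{C\delta}r-o(n^{-2}).
$$
Equality holds in (6) on an overwhelming $\mathcal F$-measurable event, and $|V_K-\hat V_K|\le Q$ always. The expectation above is therefore $o(n^{-2})$. ∎

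*Proof of Theorem 3(i) and its active version.* Theorem 1 and Lemma 4 give the FLR bounds, since $\delta/r\le n^{-3/2}\log^4n$. In particular, the power loss equals $\Gamma_\theta+o(1/n)$. ECL always returns a prefix, so Lemma 3(c) gives $n\Gamma_\theta\to\kappa\sigma^2$.

Overwhelmingly,
$$
\mathrm{FLP}=F_\theta(\tau)+O\big(\Delta+\sup|\hat A_{\rm test}-a_\theta|\big).
$$
By DKW, the remainder has second moment $O(1/m)$. Since $F_\theta'(t_\theta)\to d/t^*$, the claims about the FLP follow from Lemma 4. ∎

*Proof of Theorem 3(ii) and its active version.* The scores and the procedure's random seed have laws that do not depend on $\theta$. Given them, the likelihood is a product of Bernoulli probabilities over the queried items. The derivative of the log-likelihood is a sum of martingale differences, even for adaptive queries. Hence
$$
I(\theta)=\mathbb E_\theta\sum_{i\text{ queried}}\frac{g(U_i)^2}{v_\theta(U_i)}\le n\,(\mathcal I(g)+o(1))
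$$
uniformly for $|\theta|\le n^{-1/2}$, with $0/0=0$. Here $\mathcal I(g)=\int g^2/v$ if $M=n$, and $\mathcal I(g)=\sup g^2/v$ for arbitrary $M$.

The oracle threshold solves $a(t_\theta)+\theta\int g=\alpha t_\theta$. Its derivative in $\theta$ therefore tends to $-\int g/d$.

Let $\bar\tau$ be the projection of $\tau$ onto the interval $\{t_\theta:|\theta|\le n^{-1/2}\}$. This interval has length $O(n^{-1/2})$, so $(\bar\tau-t_\theta)^2\le(\tau-t_\theta)^2\wedge\zeta^2$ for large $n$. Apply the van Trees inequality to $\bar\tau$ with the prior $q(\theta)=\sqrt n\cos^2(\pi\sqrt n\,\theta/2)$ on $|\theta|\le n^{-1/2}$, for which $\int q'^2/q=\pi^2n$. This gives
$$
\liminf_{n\to\infty}\ \sup_{|\theta|\le n^{-1/2}}n\,\mathbb E_\theta[(\tau-t_\theta)^2\wedge\zeta^2]\ge\frac{(\int g)^2}{d^2(\mathcal I(g)+\pi^2)} .
$$
Insert this in Lemma 3(a) and (b), and let $\rho\to0$. It remains to show that
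$$
\sup_{g\in\mathcal G}\frac{(\int g)^2}{\mathcal I(g)+\pi^2}\ge\sigma^2 .
$$
Multiplying $g$ by a large constant removes the term $\pi^2$. Let $\varphi$ range over smooth compactly supported cutoffs increasing to the indicator of $\{u\in(0,t^*):\eta(u)>0\}$. In the passive case, $g=v\varphi$ gives $(\int g)^2/\mathcal I(g)\to\sigma^2_{\rm pas}$. In the active case, $g=\sqrt v\,\varphi$ gives the limit $\sigma^2_{\rm act}$. ∎

*Proof of Theorem 3(iii).* Take $\theta=0$, and let $u_i=\sup\{u:f_i(u)\le0\}$ with $f_i$ as in (7). By (9), $u_i-t^*=O_{\mathbb P}(n^{-1/2})$. The jumps of $f_i$ are $O(1/n)$, so $f_i(u_i)=O_{\mathbb P}(1/n)$. Asymptotic equicontinuity of the empirical process then gives, for both $i=0$ and $i=1$,
$$
d\,(u_i-t^*)=-(\hat A_{\rm cal}-a)(t^*)+o_{\mathbb P}(n^{-1/2}).
$$
The variable $n\hat A_{\rm cal}(t^*)$ is $\mathrm{Bin}(n,\alpha t^*)$. The output of CL lies between the two corresponding prefixes, which differ by $o_{\mathbb P}(m/\sqrt n)$ items. Therefore
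$$
\sqrt n(\tau-t^*)\Rightarrow\mathcal N(0,\sigma^2_{\rm CL}/d^2),\qquad \mathrm{FLP}=F(\tau)+o_{\mathbb P}(n^{-1/2}).
$$
This proves the normal limit for the FLP.

CL has $\mathrm{FLR}\le\alpha$ for i.i.d. data (Huang et al., 2025, Theorem 3.1). Lemma 3(a) and Fatou's lemma give
$$
\liminf_{n\to\infty} n(\Pi^*-\mathrm{Power})\ge(\kappa d^2-\rho)\,\sigma^2_{\rm CL}/d^2 .
$$
Let $\rho\to0$ and use (4). ∎
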